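# Type I error of the log-rank and score tests following minimization on many binary factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trials that balance many prognostic factors by the Pocock and Simon minimization are often analyzed with the log-rank test or the robust score test. Johnson, Gekhtman and Kuznetsova showed that these tests control the Type I error if the asymptotic covariance matrix of the normalized within-stratum imbalances has no eigenvalue above 1. From simulations they concluded that minimization with bias $p\ge0.8$ has this property, and they conjectured a formula for the correlations when all strata are equally prevalent. We study binary factors with equally prevalent strata. For every $p\in(1/2,1]$ and every sufficiently large number of factors, we prove that both the eigenvalue condition and the conjectured formula fail, and we find the correct leading term of the correlations. We also prove that the tests nevertheless control the Type I error whenever the prognostic effects are monotone. For the log-rank test with independent censoring, this covers every survival model in which no factor reverses the direction of its effect. Without monotonicity the test can exceed its nominal level.

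Keywords: minimization, covariate-adaptive randomization, Type I error, log-rank test, within-stratum imbalances

## 1. Introduction

The arms of a randomized trial should be comparable in the known prognostic factors. When there are too many factors to randomize within strata, a common choice is the minimization of Taves [1] in the randomized form of Pocock and Simon [2]. Each new subject receives, with a probability $p$ called the bias, the treatment that gives the better marginal balance. The resulting assignments are dependent, so tests designed for complete randomization need a separate justification.

For time-to-event endpoints, Ye and Shao [3] linearized the log-rank test and the robust score test of Lin and Wei [4]. They proved that both tests are valid or conservative after the usual stratified randomization procedures. Their argument uses the independence of the imbalances in different strata. Under minimization these imbalances are asymptotically normal (Hu and Zhang [5]) but correlated.

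Johnson, Gekhtman and Kuznetsova [6] extended the conclusion of [3] to procedures whose asymptotic imbalance covariance matrix has no eigenvalue above 1, which is their Condition 4. They supported this condition for minimization with $p\ge0.8$ by simulations. For equally prevalent strata they also gave a formula for the correlation matrix, proved for two factors and conjectured for more. In [7] they proposed an explicit covariance matrix for independent factors and compared it with simulations.

Zhao et al. [8] constructed a consistent estimator of the covariance matrix. In simulations with two binary factors they found that Condition 4 fails for biases from 0.6 to 0.75 and holds for $p\ge0.8$, and they noted that no sufficient conditions for it were known. Other work avoids the question by changing the test [9] or the allocation rule [10, 11]. Tao and Zhang [12] bounded the marginal imbalances when the number of covariates is large.

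In this paper we keep the classical rule and the classical tests. We replace Condition 4 by a condition on the outcome, namely that the effect of each factor has a fixed direction. Under this condition we prove control of the Type I error for every bias, with no appeal to simulations. We also show that some such condition is needed, because Condition 4 is false for every bias, even with equal prevalence. The conjectured correlation formula is false as well.

We consider 1:1 allocation, the sum of squared marginal imbalances as the criterion, and $M$ binary factors with equally prevalent strata. The results hold for each fixed $M$ above a threshold that depends only on $p$, with the sample size tending to infinity.

Section 2 gives the notations and the main theorem. Section 3 describes the covariance and correlation matrices, and Section 4 derives the main theorem from that description. The longer proofs are in two appendices after the discussion.

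## 2. Notations and methods

### 2.1. Notations

Code the two levels of each factor as $\pm1$. The strata $Z_1,Z_2,\ldots$ of the subjects are independent and uniform on $\{-1,1\}^M$. Let $T_i=1$ for Treatment 1 and $T_i=-1$ for Treatment 0, and put

$$D_t=\sum_{i\le t}T_i,\qquad A_j(t)=\sum_{i\le t}T_iZ_{ij},\qquad a_j(t)=A_j(t)/M .$$

The two marginal imbalances of factor $j$ are $(D_t\pm A_j(t))/2$, so the sum of all squared marginal imbalances is $\{MD_t^2+\sum_jA_j(t)^2\}/2$. The arm that makes this sum smaller is chosen with probability $p$, and ties are broken by a fair coin. With $\rho=2p-1$ and $\operatorname{sgn}0=0$, the rule is

$$E(T_{t+1}\mid\text{past},Z_{t+1}=z)=-\rho\,s_t(z),\qquad s_t(z)=\operatorname{sgn}\Big(D_t+\sum_ja_j(t)z_j\Big).\tag{1}$$

For $S\subset\{1,\ldots,M\}$ write $z_S=\prod_{j\in S}z_j$. Every function on the strata has a unique expansion $g(z)=\sum_S\hat g(S)z_S$, which we also use to extend $g$ to $[-1,1]^M$. The coefficients $\hat g(j)=\hat g(\{j\})$ are the main effects. We write $z\circ z'$ for the coordinatewise product and $\bar r$ for the average of the coordinates of $r$.

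For fixed $M$ there are numbers $\lambda_S\ge0$, with $\lambda_\emptyset=0$, such that as $N\to\infty$

$$N^{-1/2}\sum_{i\le N}T_ig(Z_i)\xrightarrow{D}N(0,\sigma^2(g)),\qquad\sigma^2(g)=\sum_S\lambda_S\,\hat g(S)^2.\tag{2}$$

The normal limit is known [5, 8]; Lemma 2 gives a proof that includes $p=1$. Normalize each within-stratum imbalance by the square root of the stratum size. By (2), the asymptotic covariance matrix of the normalized imbalances is

$$Cov(z,z')=2^{-M}\sum_S\lambda_S\,(z\circ z')_S .\tag{3}$$

Its eigenvalues are the $\lambda_S$. Thus Condition 4 of [6] requires $\max_S\lambda_S\le1$.

We call $g$ *monotone* if, for each $j$, the partial derivative $\partial_jg$ is nonnegative on all strata or nonpositive on all strata. The direction may differ between factors.

### 2.2. Methods

We use the setting of [3, 6]. Subject $i$ has covariates $\mathbf V_i$, which include $Z_i$, and potential failure and censoring times $X^*_{il},C_{il}$ in arms $l=0,1$. These are independent and identically distributed across subjects.

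*Assumption 1.* Given the $Z_i$, the assignments are independent of the potential times and the covariates.

*Assumption 2.* $X^*_{il}$ and $C_{il}$ are independent given $\mathbf V_i$.

*Assumption 3.* The ratio $\Pr(C_{i1}\ge t\mid\mathbf V_i)/\Pr(C_{i0}\ge t\mid\mathbf V_i)$ depends only on $t$.

Under $H_0$ both arms have the same conditional hazard $h(t,\mathbf V_i)$. The score test uses a working Cox model with bounded covariates $W_i$, and the log-rank test corresponds to $W_i\equiv0$. As in [3], subjects are at risk at the end $\tau$ of follow-up with positive probability. When working covariates are present, their coefficient estimate has a limit $\beta_*$ at which the limiting information is positive definite.

Let $N_{il}$ and $Y_{il}$ be the counting and at-risk processes in arm $l$, and let $Y_i$ be the observed at-risk process. Put $\mu(t)=\Pr(T_i=1\mid Y_i(t)=1)$ and $\nu(t)=E\{Y_i(t)h(t,\mathbf V_i)\}/E\{Y_i(t)e^{\beta_*'W_i}\}$. Define

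$$O_{il}=\int_0^\tau|l-\mu(t)|\,\{dN_{il}(t)-\nu(t)Y_{il}(t)e^{\beta_*'W_i}dt\},\qquad g(z)=E(O_{il}\mid Z_i=z),$$

$$\psi=\tfrac12E\{\operatorname{var}(O_{i0}\mid Z_i)+\operatorname{var}(O_{i1}\mid Z_i)\},\qquad\phi=\operatorname{var}g(Z_i).$$

We assume $\psi>0$.

We use the following results of Ye and Shao [3], restated in [6, Section 2.2]. Suppose that $E(T_i\mid Z_1,\ldots,Z_N)=0$ and that the within-stratum imbalances are $o_p(N)$. Then under $H_0$:

- The function $g$ does not depend on $l$ and has mean zero.
- The normalized numerator of the test equals $U_1+N^{-1/2}\sum_iT_ig(Z_i)+o_p(1)$, where $U_1$ is asymptotically $N(0,\psi)$ conditionally on the strata and assignments.
- The variance estimator converges in probability to $\psi+\phi$.

Minimization meets both requirements, by symmetry and by (2). Hence, as in [6, 8], the two-sided test of nominal level $\alpha$ has limiting Type I error

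$$2\Phi\left\{-z_{\alpha/2}\left(\frac{\psi+\phi}{\psi+\sigma^2(g)}\right)^{1/2}\right\},\tag{4}$$

where $z_{\alpha/2}$ is the upper normal quantile.

**Theorem 1.** For every $p\in(1/2,1]$ there is $M_0(p)$ such that the following holds for all $M\ge M_0(p)$, under $H_0$ and the assumptions above.

(a) If $g$ is monotone, then
$$\sigma^2(g)\le\phi-\frac15\sum_{j=1}^M\hat g(j)^2 .$$
The limiting Type I error of the score test or log-rank test is then at most $\alpha$, and it is strictly below $\alpha$ unless $\phi=0$.

(b) Some $\lambda_S$ exceeds 1, so Condition 4 fails. Moreover, there is a proportional hazards model under which the limiting Type I error of the log-rank test exceeds $\alpha$.

The threshold $M_0(p)$ does not depend on the survival model. Monotonicity of $g$ follows from an ordering of the survival curves.

**Corollary 1.** Let $M\ge M_0(p)$. Suppose that censoring is independent of the failure times and covariates, with the same law in both arms. Suppose that $W$ is independent of $Z$, which is automatic for the log-rank test. Suppose finally that, for $t\le\tau$, $\Pr(X^*>t\mid Z=z,W=w)$ is monotone in each $z_j$, in a direction that depends only on $j$. Then the limiting Type I error is at most $\alpha$.

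*Proof.* Here $\mu=1/2$. With $G_C(t)=\Pr(C\ge t)$,

$$2E(O\mid X^*=x,W=w,Z)=G_C(x)1\{x\le\tau\}-e^{\beta_*'w}\int_0^{x\wedge\tau}G_C(t)\nu(t)\,dt.\tag{5}$$

The right side is nonincreasing in $x$ and constant for $x>\tau$. Its conditional mean given $Z=z$ and $W=w$ is therefore monotone in each $z_j$, in a direction that depends only on $j$. Averaging over $w$ shows that $g$ is monotone. ∎

For the log-rank test, Corollary 1 includes every true Cox or accelerated failure time model with main effects of the factors, whatever their size. It also allows interactions that do not reverse an effect.

## 3. Covariance and correlation matrices for the normalized within-stratum imbalances

For $r\in[-1,1]^M$ and $\eta\in\{-1,1\}^M$ define

$$Q(r)=\sum_{S\ne\emptyset}(1-\lambda_S)r_S,\qquad J_j(\eta)=\int_0^1\partial_jQ(u\eta)\,du=\sum_{S\ni j}\frac{1-\lambda_S}{|S|}\,\eta_{S\setminus\{j\}}.\tag{6}$$

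By (3), $Cov(z,z')=1\{z=z'\}-2^{-M}\{1+Q(z\circ z')\}$. For large $M$, both $Q$ and $J_j$ are described by one function $k$, which we now construct.

For $w>0$ let $F_w(x)=2\Phi(x/\sqrt w)-1$. Consider the nearest-neighbor chain on $\mathbb Z$ that moves up from $d$ with probability $\{1-\rho F_w(d)\}/2$. Its stationary law $\pi_w$ satisfies

$$\pi_w(d+1)\{1+\rho F_w(d+1)\}=\pi_w(d)\{1-\rho F_w(d)\}.\tag{7}$$

This law is positive, symmetric and decreasing in $|d|$, and its tails are at most geometric. Let $v$ solve

$$\Psi(v)=1,\qquad\text{where }\ \Psi(w)=2\rho w\sum_d\pi_w(d)F_w'(d).\tag{8}$$

Put $\gamma=1/(2v)$ and $\Gamma(x)=\rho\sum_d\pi_v(d)\operatorname{sgn}(d+x)$. Let $(\xi,\xi_r)$ be a centered normal pair with variances $v$ and correlation $r$. Define

$$C(r)=E[\{1-\Gamma(\xi)\}\Gamma(\xi_r+r)],\qquad k(q)=4v\int_0^q\frac{C(r)}r\,dr .\tag{9}$$

Throughout, $c$ and $K$ are positive constants that depend only on $p$ and may change between occurrences. The symbol $\tilde O(b)$ denotes a quantity bounded in absolute value by $Kb(\log M)^K$. At $q=0$, the ratio $k(q)/q$ means $k'(0)$.

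**Lemma 1.** We have $\Psi'>0$, and (8) has exactly one solution. The map $\log w\mapsto\pi_w$ is Lipschitz in total variation. The function $k$ is odd and continuously differentiable on $[-1,1]$, and:

(a) $|k''(q)|\le K(1-q^2)^{-1/2}$, and $k''(q)\to-\infty$ as $q\uparrow1$;

(b) $k(q)/q\ge0.21$ on $[-1,1]$.

**Theorem 2.** Fix $p\in(1/2,1]$. Uniformly in $r\in[-1,1]^M$, $\eta\in\{-1,1\}^M$ and $j$, as $M\to\infty$:

(a) $Q(r)=Mk(\bar r)+\tilde O(M^{31/32})$;

(b) $J_j(\eta)=k(\bar\eta)/\bar\eta+\tilde O(M^{-1/128})$.

Lemma 1 is proved in Appendix 1 and Theorem 2 in Appendix 2. The idea is as follows. An assignment $T$ in stratum $z$ shifts $\sum_ja_jz'_j$ by $T$ times the average of $z\circ z'$. This sum then relaxes over about $M$ allocations like an Ornstein–Uhlenbeck process, while $D_t$ moves much faster and averages to $\pi_v$.

**Corollary 2.** Fix $p\in(1/2,1]$.

(a) Suppose that two distinct strata agree in $m$ factors, and let $q=2m/M-1$. Uniformly in $m$, the asymptotic correlation of their imbalances is $-2^{-M}M\{k(q)+o(1)\}$ as $M\to\infty$. The formula $(M-1-2m)/(2^M-M-1)$ conjectured in [6, equation (35)] is false for all large $M$.

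(b) For all large $M$, $\sum_S(\lambda_S-1)^+\ge cM$.

*Proof.* The expansion in (a) follows from (3) and Theorem 2(a). The conjectured value equals $-2^{-M}M\{q+o(1)\}$. By Lemma 1(a), $k(q)-q$ is bounded away from zero on some interval, so the two expressions disagree for all large $M$.

By Lemma 1(a) again, there are $0<q_1<q_2<1$ with $k\{(q_1+q_2)/2\}>\{k(q_1)+k(q_2)\}/2$. On $[0,1]$, the function $Q(q,\ldots,q)$ is a convex function minus $\sum_S(\lambda_S-1)^+q^{|S|}$. Its value at the midpoint therefore exceeds the average of its values at $q_1$ and $q_2$ by at most $\sum_S(\lambda_S-1)^+$. By Theorem 2(a), this excess is at least $cM$. ∎

## 4. Type I error of the tests

Theorem 1(a) would not follow from an approximate bound on the eigenvalues. For example, the centered indicator of one stratum is monotone, yet its main effects carry only the fraction $M/(2^M-1)$ of its variance. We use instead the positivity of the kernel $J_j$. The argument is modeled on the semigroup proof of the Harris inequality [13]. The sum of squared main effects also appears in Talagrand's quantitative form of that inequality [14].

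*Proof of Theorem 1.* By Theorem 2(b), Lemma 1(b) and Corollary 2(b), we can choose $M_0(p)$ so that $J_j\ge1/5$ everywhere and $\max_S\lambda_S>1$ for all $M\ge M_0(p)$.

(a) Let $Z,Z'$ be independent uniform strata. Since $\partial_jg=\sum_{S\ni j}\hat g(S)z_{S\setminus\{j\}}$ and $\hat g(\emptyset)=0$,

$$\phi-\sigma^2(g)=\sum_j\sum_{S\ni j}\frac{1-\lambda_S}{|S|}\hat g(S)^2=\sum_jE\{\partial_jg(Z)\,\partial_jg(Z')\,J_j(Z\circ Z')\}.$$

For monotone $g$, the product $\partial_jg(Z)\partial_jg(Z')$ is nonnegative and has mean $\hat g(j)^2$. This gives the stated inequality. A monotone function with no main effects is constant, so (4) gives the remaining claims.

(b) Take $S$ with $\lambda_S>1$. Let the hazard in both arms be $\exp(z_S)$, with no censoring before $\tau$. For the log-rank test, $g$ depends only on $z_S$ and has mean zero, so it is a multiple of $z_S$. The multiple is nonzero, because (5) is strictly decreasing on $[0,\tau]$ and the two exponential laws are strictly ordered. Thus $\sigma^2(g)=\lambda_S\phi>\phi$, and (4) exceeds $\alpha$. ∎

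## Discussion

For minimization on sufficiently many binary factors, no choice of the bias secures Condition 4. Control of the Type I error can instead be deduced from the prognostic structure. With independent censoring, the log-rank test keeps its level whenever each factor acts in a fixed direction. When reversals are plausible, the corrected tests of [6, 8, 9] remain available.

We have not computed $M_0(p)$, and the value that our proof would give is far beyond the number of factors in a real trial. The theorems therefore do not decide Condition 4 for the designs with at most seven factors simulated in [6]. Nor do they show that the excess in Theorem 1(b) is large enough to matter in practice. Small $M$, factors with more levels and unequal prevalence are not treated here. For a given small $M$, the argument of Section 4 shows that $J_j\ge0$ suffices for all monotone models.

## Appendix 1. Proof of Lemma 1

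Let $\varphi_w$ be the $N(0,w)$ density and $\varphi=\varphi_1$, so that $F_w'=2\varphi_w$.

**The root of (8).** Write $\pi_d=\pi_w(d)$, $F_d=F_w(d)$ and $y_d=d/\sqrt w$, and let $D$ have law $\pi_w$. Then $\Psi=4\rho\sqrt w\,E\varphi(y_D)$. A dot denotes differentiation in $\log\sqrt w$. Let $L_d$ be this derivative of $\log(\pi_d/\pi_0)$. Then $L_0=0$, $L_{-d}=L_d$, and (7) gives, for $d\ge0$,

$$L_{d+1}-L_d=\frac{2\rho y_d\varphi(y_d)}{1-\rho F_d}+\frac{2\rho y_{d+1}\varphi(y_{d+1})}{1+\rho F_{d+1}}\ge0 .$$

The $L_d$ grow at most polynomially, so the series below may be differentiated term by term. Let $b_d$ be the common value in (7). Since $b_d-b_{d+1}=2\rho\pi_{d+1}F_{d+1}$, we have $b_d\ge2\rho F_{d+1}\Pr(D>d)$ for $d\ge0$. Therefore

$$EL_D=2\sum_{d\ge0}\Pr(D>d)(L_{d+1}-L_d)\le2\sum_{d\ge0}\frac{\pi_dy_d\varphi(y_d)+\pi_{d+1}y_{d+1}\varphi(y_{d+1})}{F_{d+1}}\le1-\pi_0 .$$

The last step uses $F_{d+1}\ge F_d\ge2y_d\varphi(y_d)$ for $d\ge0$.

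Now $\dot\pi_d=\pi_d(L_d-EL_D)$, so $\sum_d|\dot\pi_d|\le2$, which is the Lipschitz claim. Also

$$\frac{\dot\Psi}\Psi=1+\frac{E\{\varphi(y_D)(y_D^2+L_D)\}}{E\varphi(y_D)}-EL_D\ge\pi_0>0 .$$

Stationarity of $D^2$ gives

$$\rho E\{DF_w(D)\}=1/2.\tag{A1}$$

Hence $\Pr(|D|>\sqrt w)\le K/\sqrt w$, and $\Psi\to\infty$ as $w\to\infty$. Clearly $\Psi\to0$ as $w\to0$. So (8) has exactly one solution. From now on $w=v$.

**Part (a).** Let $\Lambda(r)=E\Gamma(\xi+r)$. This is a smooth odd function, with $\Lambda'(r)=2\rho\sum_d\pi_d\varphi_v(d+r)$ and $\Lambda'(0)=\gamma$. We have

$$C(r)=\Lambda(r)-\rho^2\sum_{d,e}\pi_d\pi_e\,E\{\operatorname{sgn}(\xi+d)\operatorname{sgn}(\xi_r+r+e)\}.$$

The function $C$ is odd, continuous on $[-1,1]$ and smooth on $(-1,1)$. Let $f_r$ be the density of $(\xi,\xi_r)$. Differentiating in the shift $r$ gives a bounded term. Differentiating in the correlation by Plackett's identity [15], we obtain

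$$C'(r)=O(1)-4v\rho^2\sum_{d,e}\pi_d\pi_e\,f_r(d,e+r).$$

Every summand is positive, and $f_r\le K(1-r^2)^{-1/2}$. The summand with $d=1$, $e=0$ contains $f_r(1,r)=\varphi_v(1)\{2\pi v(1-r^2)\}^{-1/2}$. Thus $|C'(r)|\le K(1-r^2)^{-1/2}$, and $C'(r)\to-\infty$ as $r\uparrow1$. Since $k'(q)=4vC(q)/q$, part (a) follows.

**Part (b).** Put $a=\rho\sqrt{2\pi v}$, and take $D$ independent of $\xi$. Gaussian integration by parts gives $E\{\xi\Gamma(\xi)\}=v\gamma=1/2$. Adding (A1) yields $1=\rho E|D+\xi|\ge\rho E|\xi|$. Also $\gamma\le2\rho\varphi_v(0)$. These two inequalities and $\rho\le1$ give

$$\pi/2\le a\le\pi,\qquad v\ge a^2/(2\pi).\tag{A2}$$

Let $m(r)=\Lambda'(r)/\gamma$. Then

$$m(r)=e^{-r^2/(2v)}\,\frac{\sum_d\pi_d\varphi_v(d)\cosh(dr/v)}{\sum_d\pi_d\varphi_v(d)}\ge1-\frac{r^2}{2v}.$$

The weight $\pi_d$ decreases in $|d|$, while $\cosh(dr/v)$ increases. By Chebyshev's association inequality, deleting $\pi_d$ from both sums can only increase the ratio. Hence $m(r)\le\sum_d\varphi_v(d+r)/\sum_d\varphi_v(d)\le1$, where the last step is Poisson summation.

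The odd part of $x\mapsto\Gamma(x+r)$ is $\Gamma_r(x)=\{\Gamma(x+r)+\Gamma(x-r)\}/2$. It is nondecreasing, is bounded by $\rho$, and satisfies $E\{\xi\Gamma_r(\xi)\}=m/2$, where $m=m(r)$. By the association inequality again,

$$E\Gamma_r(\xi)^2\le\rho E|\Gamma_r(\xi)|\le\frac{\rho m}{2E|\xi|}=\frac{am}{4v}.$$

The linear Hermite component of $\Gamma_r$ has squared norm $m^2/(4v)$. The remaining components have degree at least 3 and total squared norm at most $m(a-m)/(4v)$. The same holds for $\Gamma=\Gamma_0$ with $m=1$. For $0<r\le1$, Mehler's formula and the Cauchy–Schwarz inequality now give

$$4vE\{\Gamma(\xi)\Gamma(\xi_r+r)\}\le rm+r^3\sqrt{(a-1)m(a-m)}\le r+r^3\max(1,a-1).$$

Also $4v\Lambda(r)=2\int_0^rm(u)\,du\ge2r-r^3/(3v)$. Thus $k'(r)\ge1-r^2/(3v)-r^2\max(1,a-1)$. Averaging over $[0,q]$ and using (A2),

$$\frac{k(q)}q\ge1-\frac{2\pi}{9a^2}-\frac{\max(1,a-1)}3 .$$

For $\pi/2\le a\le2$ the right side exceeds 0.38. On $[2,\pi]$ it is concave, and its endpoint values exceed 0.49 and 0.21. Since $k$ is odd, (b) follows. ∎

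## Appendix 2. Proof of Theorem 2

The state $x_t=(D_t,A_1(t),\ldots,A_M(t))$ is a Markov chain on the integer vectors whose coordinates all have the same parity. Drift functions and Poisson equations were applied to this chain in [5, 8]; we need estimates that are uniform in $M$. The treatment of $D_t$ follows the classical averaging principle [16].

Let $\mathcal F_t$ be the history up to time $t$, let $\Delta$ denote a one-step increment, and put

$$V=\sum_ja_j^2,\qquad R=\Big(MD^2+\sum_jA_j^2\Big)^{1/2},\qquad\beta=\frac\rho{32\sqrt M},\qquad U=e^{\beta R}.$$

By (1), the increment $(T,TZ)$ equals $(\varepsilon_0,\ldots,\varepsilon_M)\in\{-1,1\}^{M+1}$ with probability

$$2^{-M-1}\Big\{1-\rho\operatorname{sgn}\Big(D\varepsilon_0+\sum_ja_j\varepsilon_j\Big)\Big\}.\tag{A3}$$

This is at most twice the uniform probability. The transition law is invariant under sign changes of coordinates and under permutations of the $A_j$. Also $E(\Delta A_j\mid x)=-\rho\hat s(j)$ and $a_j\hat s(j)\ge0$. So a nonzero $|A_j|$ decreases with probability at least $1/2$.

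**Lemma 2.** The chain has a unique stationary law, and (2) holds. For the stationary chain indexed by $t\in\mathbb Z$,

$$1-\lambda_S=2\rho\sum_{t\ge0}E\{T_0(Z_0)_S\,\hat s_t(S)\}.\tag{A4}$$

*Proof.* Fix a state with $R\ge4M/\rho$. Let $u=D+\sum_ja_jZ_j$ and $m=(D^2+V)^{1/2}$. Then $m\ge4/\rho$, and $y=Mm/R$ lies in $[1,\sqrt M]$. Since $Eu^2=m^2$ and $Eu^4\le3m^4$, Hölder's inequality gives $E|u|\ge m/2$.

We have $\Delta(R^2)=2M(Tu+1)$, so $\Delta R\le\zeta:=M(Tu+1)/R$. Moreover

$$E\zeta=\frac MR(1-\rho E|u|)\le-\frac{\rho y}4,\qquad E\zeta^2\le4y^2\le4\sqrt M\,y,\qquad\beta\zeta\le1 .$$

Since $e^b\le1+b+b^2$ for $b\le1$, it follows that $Ee^{\beta\Delta R}\le1-\beta\rho/8$. As $|\Delta R|\le\sqrt{2M}$, in every state

$$E(U_{t+1}\mid\mathcal F_t)\le(1-\beta\rho/8)U_t+\exp\{\beta(4M/\rho+\sqrt{2M})\}.\tag{A5}$$

A step that moves every nonzero coordinate toward zero has positive probability, so $0$ can be reached from every state. Together with the drift bounds, this gives a unique stationary law, which shares the symmetries of (A3). It also shows that the mean time to reach $0$ from $x$ is $O(1+R(x))$ for fixed $M$.

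After a visit to $0$, each $T_tg(Z_t)$ has mean zero by symmetry. Hence $f(x)=\sum_{t\ge1}E_x\{T_tg(Z_t)\}$ converges absolutely and is $O(1+R(x))$. The variables $T_tg(Z_t)+f(x_t)-f(x_{t-1})$ are martingale differences. The ergodic theorem and the martingale central limit theorem give the normal limit in (2), with

$$\sigma^2(g)=Eg(Z_0)^2+2E\{T_0g(Z_0)f(x_0)\}.$$

This quadratic form is invariant under each change $z_j\mapsto-z_j$, so it is diagonal in the basis $z_S$. Taking $g=z_S$ and using (1) gives (A4). Finally, $\lambda_\emptyset=0$ because $D_t$ is tight. ∎

From now on $M$ is large. A quantity is *negligible* if it is $O(M^{-n})$ for every $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Such bounds will be uniform, so polynomially many of these events may be intersected.

For $0\le\theta\le\pi/2$ put $\|\theta\|=\min(\theta,\pi/2-\theta)$. Call a state *regular* if

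$$c\le V\le K,\qquad|D|\le\log^2M,\qquad\max_j|A_j|\le\sqrt M\log^5M,$$

$$\sum_j\sin^2(\theta A_j)\ge c\min(M,M^2\|\theta\|^2)-1\quad\text{for all }\theta\in[0,\pi/2].\tag{A6}$$

Let $\tau_j$ be the first $t\ge0$ with $A_j(t)=0$, and let $t_*=\lceil M\log^{14}M\rceil$.

**Lemma 3.** For suitable $c$ and $K$, the stationary state is regular w.o.p. In the stationary chain, $\sum_{t\ge t_*}\Pr(\max_j\tau_j>t)$ is negligible.

*Proof.* By (A5),

$$E_xU_t\le(1-\beta\rho/8)^tU(x)+e^{5\beta M/\rho},\tag{A7}$$

and the stationary mean of $U$ is at most $e^{5\beta M/\rho}$. Call $x$ *admissible* if $R(x)\le6M/\rho$. Since $\beta M/\rho=\sqrt M/32$, the stationary state is admissible w.o.p.

In Steps 1–3 the chain starts at an arbitrary admissible state, and $t\le M^2$. By (A7), $R_t\le7M/\rho$ w.o.p., and hence $V_t\le K$.

*Step 1: the overall imbalance.* If $R\le8M/\rho$ and $|D|\ge16/\rho$, Chebyshev's inequality gives $E(\Delta|D|\mid x)\le-3\rho/4$. So for a small constant $c_0>0$, whenever $R_t\le8M/\rho$,

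$$E(e^{c_0|D_{t+1}|}\mid\mathcal F_t)\le(1-c)e^{c_0|D_t|}+K.\tag{A8}$$

Since $|D_0|\le K\sqrt M$, we get $|D_t|\le\log^2M$ w.o.p. for $t\ge M$.

*Step 2: the bound (A6).* Fix $\theta$ and $t\ge M$, and let $n=\lfloor c_1M\rfloor$, with $c_1$ chosen below. Condition on $x_{t-n}$, and suppose first that the next $n$ increments are uniform. The variables $Y_j=\sin^2(\theta A_j(t))$ are then independent. Each has the form $\sin^2(b+\|\theta\|S_n)$, with $b$ fixed and $S_n$ a simple random walk. Thus

$$EY_j=\tfrac12\{1-\cos^n(2\|\theta\|)\}+\sin^2b\,\cos^n(2\|\theta\|).$$

If $n\|\theta\|^2\ge1$, this is at least an absolute positive constant, and $Y_j\le1$. Otherwise it is at least an absolute positive constant times $\sin^2b+n\|\theta\|^2$, while $EY_j^2\le8\sin^4b+24n^2\|\theta\|^4$. By the Paley–Zygmund inequality, there is an absolute $c_2>0$ such that $Y_j\ge c_2\min(1,n\|\theta\|^2)$ with probability at least $c_2$.

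By Chernoff's bound, this occurs for at least $c_2M/2$ indices, except with probability $e^{-c_2M/8}$. By (A3), the exceptional probability for the actual chain is at most $2^n$ times as large. It is negligible if $c_1=c_2/16$. A union bound over a grid of mesh $M^{-3}$ gives (A6) w.o.p., since both sides have Lipschitz constant $O(M^{3/2})$.

Taking $\theta=M^{-1/2}$ in (A6) gives

$$\sum_l\min(A_l^2/M,1)\ge cM,\tag{A9}$$

and in particular $V\ge c$.

*Step 3: the individual coordinates.* Suppose that $R\le8M/\rho$, that (A9) holds, and that $|D|\le K_1$, where $K_1$ is any given constant. We claim that, for a large constant $K_3$,

$$|\hat s(j)|\ge c|a_j|\quad\text{whenever }|A_j|\ge K_3\sqrt M.\tag{A10}$$

At most $KM/K_2^2$ indices have $|A_l|>K_2\sqrt M$. So for large $K_2$, (A9) shows that the set $B$ of the remaining indices has $\sum_{l\in B}a_l^2\ge c$. Take $K_3>K_2$. With probability at least $1/2$, the sum $D+\sum_{l\notin B,\,l\ne j}a_lZ_l$ is bounded by a constant. Applying the Berry–Esseen theorem to the sum over $B$ gives

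$$|\hat s(j)|\ge\Pr\Big(\Big|D+\sum_{l\ne j}a_lZ_l\Big|<|a_j|\Big)\ge c|a_j|-KM^{-1/2}.$$

This proves (A10) for large $K_3$.

Now let $m=\lceil\log^3M\rceil$ and $Y_n=|A_j(M+nm)|$. Suppose that $R\le7M/\rho$, $|D|\le\log^2M$ and (A9) hold at time $M+nm$. During the next $m$ steps, $R\le8M/\rho$, and (A9) holds with half its constant. By (A8), for a suitable $K_1$, we have $|D|\le K_1$ before the last of these steps with conditional probability at least $1/2$.

If also $Y_n\ge2K_3\sqrt M$, then none of these steps has positive drift for $|A_j|$, and (A10) applies to the last one. Hence

$$Y_{n+1}\le(1-c/M)Y_n+\delta_{n+1},\qquad\delta_{n+1}=Y_{n+1}-E(Y_{n+1}\mid\mathcal F_{M+nm}),$$

where $|\delta_{n+1}|\le2m$. Iterate back to just after the last index at which $Y$ was below $2K_3\sqrt M$, or to $Y_0\le KM$ if there is none. W.o.p. this gives

$$Y_n\le K\sqrt M+KM(1-c/M)^n+\max_{1\le i\le n}\Big|\sum_{l=i}^n(1-c/M)^{n-l}\delta_l\Big|.$$

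By Azuma's inequality, the last term is at most $m\sqrt M\log M$ w.o.p. So the state at time $t_1=\lceil M\log^5M\rceil$ is regular w.o.p. The first claim of the lemma follows by stationarity.

*Step 4: the hitting times.* Until it reaches zero, $|A_j|$ is stochastically dominated by a simple random walk. From height $b$, it therefore avoids zero for $n$ steps with probability at most $Kb/\sqrt n$. Apply this after time $t_1$. With $t_2=\lceil M\log^{12}M\rceil$, we get $\Pr_x(\tau_j>t_2)\le1/2$ for admissible $x$.

Let $\tilde U=1+Ue^{-6\beta M/\rho}$, which is at least 2 on inadmissible states. By (A7), for every $x$,

$$E_x\{\tilde U_{t_2};\tau_j>t_2\}\le\Pr_x(\tau_j>t_2)+o(1)\tilde U(x)\le\tfrac34\tilde U(x).$$

So in the stationary chain $\Pr(\tau_j>nt_2)\le2(3/4)^n$. As $t_*/t_2\sim\log^2M$, the second claim follows. ∎

**Lemma 4.** In a regular state the following hold.

(a) $\hat s(\emptyset)=F_V(D)+\tilde O(M^{-1/2})$.

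(b) $\hat s(j)=a_j\{F_V'(D)+\tilde O(M^{-1})\}$.

(c) Let $z$ be a stratum and $B\subset\{1,\ldots,M\}$. Put $\partial_B=\sum_{j\in B}\partial/\partial r_j$ and $X_B=\sum_{j\in B}a_jz_j$. If $\kappa\ge M^{-0.99}$ and $\max_j|r_j|\le1-\kappa$, then
$$\partial_B^2\,s(r\circ z)=\tilde O\{(1+X_B^2)\kappa^{-2}\}.$$

*Proof.* Part (a) is the Berry–Esseen theorem.

For even integers $n$ we have $\operatorname{sgn}n=(2/\pi)\int_0^{\pi/2}\sin(n\theta)\cot\theta\,d\theta$. The integer $MD+\sum_lA_lz_l$ is even. Therefore

$$s(r\circ z)=\frac2\pi\int_0^{\pi/2}\operatorname{Im}\Big(e^{i\theta MD}\prod_lf_l\Big)\cot\theta\,d\theta,\qquad f_l=\cos(\theta A_l)+ir_lz_l\sin(\theta A_l).\tag{A11}$$

If $|r_l|\le1-\kappa$, then $|f_l|^2\le1-\kappa\sin^2(\theta A_l)$. Put $\theta_0=\log M/(M\sqrt\kappa)$. By (A6), any product of all but at most two of the $f_l$ is negligible when $\|\theta\|>\theta_0$. Thus only the two end intervals of length $\theta_0$ contribute to the first two derivatives of (A11).

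For (b), take $r=0$ and $\kappa=1$, which gives

$$\hat s(j)=\frac2\pi\int_0^{\pi/2}\cos(\theta MD)\sin(\theta A_j)\prod_{l\ne j}\cos(\theta A_l)\,\cot\theta\,d\theta .$$

We may assume $A_j\ne0$, so that $|a_j|\ge1/M$. The interval at $\pi/2$ contributes $O(\theta_0^2)=\tilde O(|a_j|/M)$. On the interval at $0$, put $\omega=M\theta\le\log M$. Both $\max_la_l^2$ and $\sum_la_l^4$ are $\tilde O(1/M)$. By Taylor expansion, this interval contributes

$$a_j\Big\{\frac2\pi\int_0^\infty\cos(\omega D)e^{-\omega^2V/2}d\omega+\tilde O(1/M)\Big\}=a_j\{F_V'(D)+\tilde O(1/M)\}.$$

For (c), the interval at $\pi/2$ contributes $O(M^2\theta_0^2)=\tilde O(1/\kappa)$. On the interval at $0$, we have $\max_l|\omega a_l|=o(1)$. Hence $b_l:=z_l\sin(\omega a_l)/f_l=\omega a_lz_l+O(\omega^2a_l^2)$, and

$$\Big|\partial_B^2\prod_lf_l\Big|\le\Big|\Big(\sum_{l\in B}b_l\Big)^2-\sum_{l\in B}b_l^2\Big|\le K(1+X_B^2)(\omega^2+\omega^4).$$

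Since $\cot\theta\,d\theta\le d\omega/\omega$, integrating up to $\omega=\log M/\sqrt\kappa$ proves (c). ∎

From here on the chain is stationary. By (A7), each moment of $R$ is bounded by a power of $M$. Events of negligible probability therefore contribute negligibly to all expectations below. On irregular states we read $F_V$ and $\pi_V$ as $F_v$ and $\pi_v$. We write $\pi_wf=\sum_d\pi_w(d)f(d)$.

Fix $\eta\in[-1,1]^M$, and put

$$X_t=T_0\sum_j\eta_jZ_{0j}\,a_j(t),\qquad\gamma_t=\rho F'_{V_t}(D_t)\in[0,K].$$

For $t\ge0$, Lemma 4(b) gives, on regular states,

$$E(\Delta X_t\mid\mathcal F_t)=-\gamma_tX_t/M+\tilde O(M^{-3/2}).\tag{A12}$$

**Lemma 5.** Uniformly in $\eta$, the following hold.

(a) W.o.p., $X_t=\tilde O(1)$ and $\Delta X_t=\tilde O(M^{-1/2})$ for all $0\le t\le t_*$.

(b) Both $E|V-v|$ and the total variation distance between the law of $D$ and $\pi_v$ are $\tilde O(M^{-1/8})$.

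(c) Let $n\le t_*$, and let $f_t(x,d)$ be $\mathcal F_0$-measurable functions with $|f_t|+|\partial_xf_t|+M|f_{t+1}-f_t|\le b(1+x^2)$ for a deterministic $b$. Then
$$\sum_{0\le t<n}E\{f_t(X_t,D_t)-\pi_vf_t(X_t,\cdot)\}=\tilde O(bM^{7/8}).$$

*Proof.* (a) We have $X_0=\bar\eta+T_0\sum_j\eta_jZ_{0j}a_j(-1)$ and $|\Delta X_t|=|\sum_j\eta_jZ_{0j}Z_{t+1,j}|/M$. By Hoeffding's inequality, $X_0=\tilde O(1)$ w.o.p., and the increments have conditionally sub-Gaussian tails on the scale $M^{-1/2}$.

Write $X_{t+1}=(1-\gamma_t/M)X_t+e_t$. By (A12), $e_t$ is w.o.p. a martingale difference plus $\tilde O(M^{-3/2})$. So all sums of consecutive $e_t$ up to time $t_*$ are $\tilde O(1)$ w.o.p. In the solution of the recursion, the weights of the $e_t$ are monotone and lie in $[0,1]$. Summation by parts gives (a).

(b) Let $\ell=\lfloor M^{1/4}\rfloor$. We first show that, for every $\mathcal F_t$-measurable $f:\mathbb Z\to[-1,1]$,

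$$E\Big\{\frac1\ell\sum_{0\le i<\ell}f(D_{t+i})-\pi_{V_t}f\Big\}=\tilde O(M^{-1/4}).\tag{A13}$$

Let $P_w$ be the transition operator of the chain in (7), with $w=V_t\in[c,K]$. That chain has drift at least $c$ toward $0$ at every $d\ne0$. Let $u(d)$ be the expected sum of $f-\pi_wf$ along it from $d$ until it reaches $0$. Then $u-P_wu=f-\pi_wf$ and $|u(d)|\le K|d|$.

Since

$$\Delta V=\Big(1+2T\sum_ja_jZ_j\Big)\Big/M,\tag{A14}$$

$V$ changes by $\tilde O(\ell/M)$ in $\ell$ steps w.o.p. By Lemma 4(a), the conditional transition probabilities of $D$ during these steps differ from those of $P_w$ by $\tilde O(M^{-1/2})$. Thus w.o.p.

$$f(D_{t+i})-\pi_wf=u(D_{t+i})-E\{u(D_{t+i+1})\mid\mathcal F_{t+i}\}+\tilde O(M^{-1/2}).$$

Taking expectations and telescoping proves (A13).

Next, stationarity of $(V-v)^2$, together with (A14) and Lemma 4(b), gives

$$E[(V-v)\{1-2\rho VF_V'(D)\}]=\tilde O(1/M).$$

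The integrand is bounded and Lipschitz in $V\in[c,K]$, uniformly in $D$. Average it over $\ell$ consecutive times, replace $V$ by its initial value, and apply (A13). This yields $E[(V-v)\{\Psi(V)-1\}]=\tilde O(M^{-1/4})$.

By Lemma 1, $(w-v)\{\Psi(w)-1\}\ge c(w-v)^2$ on the range of $V$ over regular states. Hence $E|V-v|=\tilde O(M^{-1/8})$. By the Lipschitz property of $\pi_w$, (A13) then holds with $\pi_v$ in place of $\pi_{V_t}$ and with error $\tilde O(M^{-1/8})$. Taking $f$ deterministic completes (b).

(c) Cut the time range into blocks of length $\ell$. In a block starting at $t$, replace $f_{t+i}(X_{t+i},\cdot)$ by $f_t(X_t,\cdot)$. By (a), this costs $\tilde O(bM^{-1/4})$ per term. Then apply the last form of (A13) to $f_t(X_t,\cdot)$, which is $\tilde O(b)$ w.o.p. The full blocks contribute $\tilde O(bt_*M^{-1/8})$, and the incomplete block contributes $\tilde O(b\ell)$. ∎

### Proof of Theorem 2(a)

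*Step 1: truncation in time.* Let $j\in S$. Reversing the sign of $A_j$ after $\tau_j$ preserves the law of the path. It leaves $T_0$, $Z_0$ and all the $\tau_l$ unchanged, and it changes the sign of $\hat s_t(S)$ when $\tau_j\le t$. So the event $\{\max_l\tau_l\le t\}$ contributes nothing to the $t$-th term of (A4) for $S\ne\emptyset$.

Since $|s_t|\le1$ on $[-1,1]^M$, Lemma 3 shows that $Q$ differs negligibly, uniformly on the cube, from

$$Q_*(r)=2\rho\sum_{0\le t<t_*}E[T_0\{s_t(r\circ Z_0)-s_t(0)\}].\tag{A15}$$

Both polynomials are multilinear, so their first partial derivatives also differ negligibly.

*Step 2: averaging over $D_t$.* Fix $\eta\in\{-1,1\}^M$ and let $q=\bar\eta$. Then $T_0s_t(\eta\circ Z_0)=\operatorname{sgn}(T_0D_t+X_t)$.

Put $\epsilon=M^{-1/32}$. Choose smooth functions $f_-\le\operatorname{sgn}\le f_+$ with values in $[-1,1]$ that equal $\operatorname{sgn}$ outside $[-\epsilon,\epsilon]$ and have $i$-th derivatives $O(\epsilon^{-i})$ for $i\le4$. Let $f$ be either one, and set $H(x)=\sum_d\pi_v(d)f(d+x)$. Lemma 5(c) and the symmetry of $\pi_v$ give

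$$\sum_{t<t_*}Ef(T_0D_t+X_t)=\sum_{t<t_*}EH(X_t)+\tilde O(\epsilon^{-1}M^{7/8}).\tag{A16}$$

*Step 3: the evolution of $X_t$.* Fix $n<t_*$ and let $\mathcal N$ be standard normal. For $0\le t\le n$ put

$$H_t(x)=EH\Big(e^{-\gamma(n-t)/M}x+\sqrt{v(1-e^{-2\gamma(n-t)/M})}\;\mathcal N\Big).$$

Its derivatives in $x$ obey the same bounds as those of $f$. Since $v\gamma=1/2$, it solves $M\partial_tH_t=\gamma xH_t'-H_t''/2$.

We have $E\{(\Delta X_t)^2\mid\mathcal F_t\}=1/M$ and $E|\Delta X_t|^3=O(M^{-3/2})$. Taylor's formula and (A12) give

$$E\{H_{t+1}(X_{t+1})-H_t(X_t)\}=M^{-1}E\{(\gamma-\gamma_t)X_tH_t'(X_t)\}+\tilde O(\epsilon^{-3}M^{-3/2}+\epsilon^{-4}M^{-2}).$$

Sum over $t<n$. By Lemma 5(b), replacing $\gamma_t$ by $\rho F_v'(D_t)$ costs $\tilde O(\epsilon^{-1}M^{-1/8})$ in total. By (8), the function $\{\gamma-\rho F_v'(d)\}xH_t'(x)$ has $\pi_v$-mean zero in $d$. Lemma 5(c) applies to it with $b=K\epsilon^{-3}$. Since $\epsilon^{-3}M^{-1/8}=\epsilon$, we obtain

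$$EH(X_n)=EH_0(X_0)+\tilde O(\epsilon).\tag{A17}$$

*Step 4: the initial law.* Let $Y=\sum_ja_j(-1)Z_{0j}$ and $Y'=\sum_ja_j(-1)\eta_jZ_{0j}$. Then $X_0=q+T_0Y'$, so by (1)

$$2EH_0(X_0)=E\big[H_0(q+Y')+H_0(q-Y')-\rho\operatorname{sgn}(D_{-1}+Y)\{H_0(q+Y')-H_0(q-Y')\}\big].$$

Given $x_{-1}$, the pair $(Y,Y')$ has variances $V$ and covariance $\sum_j\eta_ja_j^2$. By exchangeability of the $a_j$,

$$E\Big(\sum_j\eta_ja_j^2-qV\Big)^2\le2E\sum_ja_j^4=\tilde O(1/M).$$

We now make five replacements in the formula for $EH_0(X_0)$.

1. Replace $\operatorname{sgn}$ by $f_+$. By the Berry–Esseen theorem, the error is $\tilde O(\epsilon)$.
2. Replace $(Y,Y')$ by a normal pair with the same conditional covariance matrix. Lindeberg's method gives the error $O(\epsilon^{-3}E\sum_j|a_j|^3)=\tilde O(\epsilon^{-3}M^{-1/2})$.
3. Replace that pair by $(\xi,\xi_q)$, independent of $x_{-1}$. Gaussian interpolation and Lemma 5(b) give the error $\tilde O(\epsilon^{-2}M^{-1/8})$.
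4. Replace the law of $D_{-1}$ by $\pi_v$. The error is $\tilde O(M^{-1/8})$.
5. Restore $\operatorname{sgn}$. The error is $O(\epsilon)$.

By the symmetry of $(\xi,\xi_q)$, the result is

$$EH_0(X_0)=E[\{1-\Gamma(\xi)\}H_0(\xi_q+q)]+\tilde O(\epsilon)=E[\{1-\Gamma(\xi)\}H(\xi_r+r)]+\tilde O(\epsilon),$$

where $r=qe^{-\gamma n/M}$. Since $\xi_r$ has a bounded density, replacing $\rho H$ by $\Gamma$ costs $O(\epsilon)$. With (A17), this gives $\rho EH(X_n)=C(qe^{-\gamma n/M})+\tilde O(\epsilon)$.

*Step 5: summation.* The last estimate and (A16) hold for both $f_-$ and $f_+$. By Appendix 1, $C$ has bounded variation and $|C(r)|\le K|r|$. Comparing the sum with its integral gives

$$2\rho\sum_{t<t_*}E\{T_0s_t(\eta\circ Z_0)\}=2\sum_{t<t_*}C(qe^{-\gamma t/M})+\tilde O(M\epsilon)=Mk(q)+\tilde O(M^{31/32}).$$

The value $s_t(0)$ is the average of $s_t(\eta\circ Z_0)$ over all $\eta$, and $k$ is odd. So the terms $s_t(0)$ in (A15) contribute only $\tilde O(M^{31/32})$. This proves (a) at the vertices of the cube.

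For general $r$, multilinearity gives $Q(r)=EQ(\eta)$, where the $\eta_j$ are independent signs with means $r_j$. Since $k$ is Lipschitz and $E|\bar\eta-\bar r|\le M^{-1/2}$, part (a) follows. ∎

### Proof of Theorem 2(b)

By Lemma 1(a), $k'$ is Hölder continuous with exponent $1/2$, and so is $k(q)/q=\int_0^1k'(uq)\,du$. The kernel $J_j(\eta)$ does not depend on $\eta_j$, and changing $\eta_j$ moves $q=\bar\eta$ by $2/M$. We may therefore assume that $B=\{l:\eta_l=\eta_j\}$ has at least $M/2$ elements. Since $Q_*$ is symmetric in its arguments,

$$\partial_jQ_*(u\eta)=\partial_BQ_*(u\eta)/|B|.$$

First let $0\le u\le1-M^{-63/64}$. Put $\kappa=(1-u)/2$ and $\delta=\kappa M^{-1/64}$. On the segment from $u\eta$ to $u\eta+\delta1_B$, all coordinates are at most $1-\kappa$ in absolute value. Apply Lemma 4(c) with $z=Z_0$ to each term of (A15). Lemma 5(a), with $1_B$ in place of $\eta$, bounds $X_B$. We obtain $\partial_B^2Q_*=\tilde O(M\kappa^{-2})$ on this segment.

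Taylor's formula and part (a) now give

$$\partial_BQ_*(u\eta)=\frac M\delta\big\{k(uq+\delta|B|/M)-k(uq)\big\}+\tilde O\Big(\frac{M^{31/32}}\delta+\frac{M\delta}{\kappa^2}\Big).$$

The first term is $|B|\{k'(uq)+O(\sqrt\delta)\}$, and the error is $\tilde O(M^{63/64}/\kappa)$. Hence

$$\partial_jQ(u\eta)=k'(uq)+\tilde O\big\{M^{-1/128}/(1-u)\big\}.$$

Over this range of $u$, the error integrates to $\tilde O(M^{-1/128})$.

For the remaining $u$, note that $\partial_jQ$ is half the difference between the values of $Q$ at $r_j=1$ and $r_j=-1$. By part (a), it is $\tilde O(M^{31/32})$ everywhere on the cube. The remaining interval has length $M^{-63/64}$, so it contributes $\tilde O(M^{-1/64})$. By (6),

$$J_j(\eta)=\int_0^1k'(uq)\,du+\tilde O(M^{-1/128})=\frac{k(q)}q+\tilde O(M^{-1/128}).$$

This completes the proof of Theorem 2. ∎
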